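# Sharp residual rates for a parallel hybrid inertial extragradient algorithm with Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case decay of the residual in the algorithm of Arfat et al. for $M$ pseudomonotone equilibrium problems and $N$ demimetric operators. The operators are normalized to be quasi-nonexpansive, the two starting points coincide, and the relaxation parameters $\gamma_k\in[a,1]$ are fixed in advance. Consider all instances, in all dimensions, whose operators and extragradient maps are $L$-Lipschitz, where $L\ge 10/a$. The best residual in $n$ iterations has worst-case order $(\sqrt n+Q)^{-1/2}$ if $N=1$, and $n^{-1/4}$ if $N\ge2$. Here $Q$ is a quadratic variation of $\gamma_1,\dots,\gamma_n$, minimized over colourings of the indices with $M$ colours. Thus, for $N=1$, periodic relaxation gives the order $n^{-1/2}$ if it takes at least $M+1$ values, and $n^{-1/4}$ otherwise. No choice of inertial parameters in $[0,1]$ changes these orders. For constant relaxation without inertia, a hyperplane and a firmly nonexpansive operator already force the order $n^{-1/4}$.

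**Keywords:** shrinking projection method; equilibrium problem; demimetric operator; inertial extrapolation; worst-case rate

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C60

## 1. Introduction

Iterative methods for equilibrium problems (EP) and fixed point problems (FPP) in Hilbert spaces generally converge only weakly. A standard remedy converts each step into a half-space containing the solutions, called a cut, and projects the starting point onto an intersection of cuts. The idea goes back to Haugazeau; see Bauschke and Combettes [4]. The shrinking version, which keeps all cuts, is due to Takahashi, Takeuchi and Kubota [14].

Tada and Takahashi [12] used a hybrid method for a monotone EP coupled with an FPP. Hieu, Muu and Anh [8] treated several pseudomonotone EPs by computing their extragradient points in parallel and keeping the farthest one. Arfat, Khan, Kumam, Kumam and Sitthithakerngkiet [2] combined this selection with shrinking projections, a relaxed average of demimetric operators, and an inertial step intended to speed up convergence. They report experiments but give no rate.

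The algorithm of [2] makes one cut from the combined displacement of its two stages. These stages may almost cancel, and then the cut is shallow although neither problem is nearly solved. We therefore ask: *how much does this cancellation cost, and can the parameters of the algorithm prevent it?*

Two known estimates give a first bound. The displacements defining the cuts are square summable [4], and the residuals of the parts of a composition or average are controlled by the square root of its displacement (see, e.g., [6]). Together they lead to the order $n^{-1/4}$. Rates are also known for remotest projections onto subspaces [5] and for Halpern iterations under error bounds [3], but those methods make no cuts. We know of no earlier matching lower bound for the two-stage hybrid method, nor of a result relating its rate to the variation of its parameters.

Theorem 3.1 answers the question, up to constant factors, for every prescribed relaxation sequence in $[a,1]$ and the class of $L$-Lipschitz data with $L\ge10/a$. Inertia has no effect on the worst-case order. With one demimetric operator, oscillating relaxation can reduce the number of iterations needed for residual $\varepsilon$ from order $\varepsilon^{-4}$ to order $\varepsilon^{-2}$. The farthest-point selection works against this gain, because each bifunction can neutralize one value of the relaxation parameter.

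Nonconstant steps also accelerate gradient descent [1], by a different mechanism. Our lower bounds use the familiar device of prescribing an operator along a trajectory and then extending it; compare [11].

Section 2 fixes the setting. Section 3 contains the results and their proofs. Section 4 evaluates the rate for some relaxation sequences.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space and $K\subset\mathcal H$ a nonempty closed convex set. We write $\Pi_C$ for the metric projection onto $C$. An operator $T$ with a fixed point is *$\eta$-demimetric* [13], where $\eta<1$, if
$$\|Tx-z\|^2\le\|x-z\|^2+\eta\|x-Tx\|^2\qquad(x\in\mathcal H,\ z\in Fix(T)).$$
For $\eta=0$ it is *quasi-nonexpansive*.

In [2], the operators $T_j$ are $\eta_j$-demimetric and $\gamma_k\le1-\eta$, where $\eta=\max_j\eta_j$. Replace $T_j$ by $Id+(1-\eta)(T_j-Id)$ and $\gamma_k$ by $\gamma_k/(1-\eta)$. The operators become quasi-nonexpansive, the iterates are unchanged, and the fixed point residuals change by a constant factor. Hence we take $\eta=0$ throughout.

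The inertial point may leave $K$, so our bifunctions are defined on the whole space.

**Assumption 2.1.** *The bifunctions $g_1,\dots,g_M:\mathcal H\times\mathcal H\to\mathbb R$ satisfy:*

*(A1) $g_i(x,y)\ge0$ implies $g_i(y,x)\le0$ for $x,y\in K$;*

*(A2) $g_i(x,y)+g_i(y,z)\ge g_i(x,z)-d_1\|x-y\|^2-d_2\|y-z\|^2$ for all $x,y,z$, where $d_1,d_2\ge0$;*

*(A3) $g_i(x,\cdot)$ is convex and continuous for every $x$.*

*The step size $\mu>0$ satisfies $\sigma:=\frac12-\mu\max\{d_1,d_2\}>0$. The operators $T_1,\dots,T_N:\mathcal H\to\mathcal H$ are quasi-nonexpansive.*

Put $EP(g_i)=\{x\in K:g_i(x,y)\ge0\text{ for all }y\in K\}$ and $\Gamma=\bigcap_iEP(g_i)\cap\bigcap_jFix(T_j)$. The *extragradient map* $V_i$ is defined by
$$u=\arg\min_{y\in K}\{\mu g_i(x,y)+\tfrac12\|x-y\|^2\},\qquad V_ix=\arg\min_{y\in K}\{\mu g_i(u,y)+\tfrac12\|x-y\|^2\}.$$

An instance, including its starting points, is called *$L$-admissible* if Assumption 2.1 holds, all $V_i$ and $T_j$ are $L$-Lipschitz, $p_0=p_1$, and $\|p_1-z\|\le1$ for some $z\in\Gamma$. The map $V_i$ is Lipschitz, for example, when $g_i(x,y)=\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)$ with $A$ Lipschitz and $\varphi$ convex and continuous.

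The bound on $\|p_1-z\|$ is a normalization. Replacing the data by $K/D$, $D^{-2}g_i(D\cdot,D\cdot)$, $D^{-1}T_j(D\cdot)$ and $p_1/D$ preserves all constants and divides all iterates by $D$.

**Lemma 2.2** ([10]; see [2, Lemma 3.2]). *For $x\in\mathcal H$ and $z\in EP(g_i)$,*
$$\|V_ix-z\|^2\le\|x-z\|^2-\sigma\|x-V_ix\|^2.$$

*Proof.* Write $v=V_ix$. The two optimality conditions give
$$\langle x-u,v-u\rangle\le\mu\big(g_i(x,v)-g_i(x,u)\big),\qquad \langle x-v,z-v\rangle\le\mu\big(g_i(u,z)-g_i(u,v)\big).$$
Add them and use $g_i(u,z)\le0$ and (A2). Expanding the inner products yields
$$\|v-z\|^2\le\|x-z\|^2-2\sigma\big(\|x-u\|^2+\|u-v\|^2\big),$$
which implies the claim. ∎

**Lemma 2.3.** *(i) (Kirszbraun [9]) A Lipschitz map from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant.*

*(ii) Let $S$ be compact and let $T_0:S\to\mathcal H$ be $L_0$-Lipschitz with $\|T_0v\|<\|v\|$ on $S$. Then $T_0$ has an $(L_0+1)$-Lipschitz quasi-nonexpansive extension $T$ with $Fix(T)=\{0\}$.*

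*Proof of (ii).* By compactness, $\|T_0v\|\le\kappa\|v\|$ on $S$ for some $\kappa<1$. Extend $T_0$ by (i), and let $Tx$ be the projection of $T_0x$ onto the ball with centre $0$ and radius $\kappa\|x\|$. This projection is $1$-Lipschitz in the point and in the radius, and $\|Tx\|\le\kappa\|x\|$. ∎

**Definition 2.4.** Let $\chi:\{1,\dots,n\}\to\{1,\dots,M\}$ be a colouring. For $k\le n$, put
$$Q_\chi(k)=\max\sum_l(\gamma_{k_l}-\gamma_{j_l})^2,$$
where the maximum is over all families, possibly empty, with
$$1\le j_1<k_1\le j_2<k_2\le\dots\le k\qquad\text{and}\qquad\chi(j_l)=\chi(k_l)\text{ for each }l.$$
Set $Q_M(n)=\min_\chi Q_\chi(n)$.

For $M=1$ this is the usual quadratic variation, taken over all subsequences. Appending a pair to a family shows that
$$Q_\chi(k)-Q_\chi(j)\ge(\gamma_k-\gamma_j)^2\qquad\text{if }j<k\text{ and }\chi(j)=\chi(k).\tag{2.1}$$
Dividing $[0,1]$ into $M$ equal intervals and colouring $k$ by the one containing $\gamma_k$ gives
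$$Q_M(n)\le n/M^2.\tag{2.2}$$

## 3. Algorithm and convergence analysis

We recall the algorithm of [2], omitting its stopping test.

---

**Algorithm 1** ([2])

**Initialization:** Fix $p_0,p_1\in\mathcal H$, positive weights $\alpha_1,\dots,\alpha_N$ with sum $1$, and a sequence $(\gamma_k)\subset[a,1]$, where $a>0$. Put $C_1=\mathcal H$ and $\bar T=\sum_j\alpha_jT_j$.

**Step 1.** Choose $\xi_k\in[0,1]$ and compute
$$e_k=p_k+\xi_k(p_k-p_{k-1}),\qquad i_k\in\arg\max_i\|V_ie_k-p_k\|,$$
$$\bar v_k=V_{i_k}e_k,\qquad w_k=(1-\gamma_k)\bar v_k+\gamma_k\bar T\bar v_k.$$

**Step 2.** Put $C_{k+1}=\{x\in C_k:\|w_k-x\|\le\|e_k-x\|\}$ and $p_{k+1}=\Pi_{C_{k+1}}p_1$.

---

The inertial parameters may depend on the history, and no summability condition is imposed on them. With $h_k=w_k-e_k$, the $k$th cut is
$$\{x:\langle h_k,x-e_k\rangle\ge\tfrac12\|h_k\|^2\}.\tag{3.1}$$
We measure progress by the largest residual computed in iteration $k$:
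$$R_k=\max\Big\{\max_i\|V_ie_k-e_k\|,\ \max_j\|T_j\bar v_k-\bar v_k\|\Big\}.$$

**Theorem 3.1.** *Fix $M,N,n\ge1$, the weights, and the sequence $(\gamma_k)\subset[a,1]$. Put*
$$\rho_n=\begin{cases}\big(\sqrt n+Q_M(n)\big)^{-1/2},&N=1,\\ n^{-1/4},&N\ge2.\end{cases}$$

*(i) Every run on an $L$-admissible instance satisfies $\min_{k\le n}R_k\le C\rho_n$. The constant $C$ depends only on $a$, $L$, $\sigma$ and $\min_j\alpha_j$.*

*(ii) If $L\ge10/a$, there is a finite-dimensional $L$-admissible instance on which every run satisfies*
$$\min_{k\le n}R_k\ge\frac{a^2}{100}\,\rho_n.$$
*Its bifunctions are monotone with $d_1=d_2=0$, and $\Gamma$ is a single point. The iterates $p_1,\dots,p_{n+1}$ are the same for all choices of the inertial parameters.*

The upper bound rests on the following standard estimates. Write
$$s_k=\|p_k-p_{k-1}\|,\qquad\tau_k=s_k+s_{k+1},\qquad y_k=e_k-\bar v_k,\qquad\Delta_k=\bar T\bar v_k-\bar v_k,$$
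so that
$$\gamma_k\Delta_k=y_k+h_k.\tag{3.2}$$

**Lemma 3.2.** *Let Assumption 2.1 hold, let $p_0=p_1$, and let $z\in\Gamma$ satisfy $\|p_1-z\|\le1$. Then:*

*(a)* $\sigma\|y_k\|^2+\gamma_k\sum_j\alpha_j\|T_j\bar v_k-\bar T\bar v_k\|^2+\gamma_k(1-\gamma_k)\|\Delta_k\|^2\le\|e_k-z\|^2-\|w_k-z\|^2$*;*

*(b) $\sum_l\|p_{k_l}-p_{j_l}\|^2\le1$ whenever $1\le j_1<k_1\le j_2<k_2\le\cdots$, and $\sum_k\tau_k^2\le4$;*

*(c) $\|e_k-z\|\le2$, $\|h_k\|\le2\tau_k$ and $\max_i\|V_ie_k-e_k\|\le\|y_k\|+2s_k$.*

*Proof.* We have
$$\|w_k-z\|^2=(1-\gamma_k)\|\bar v_k-z\|^2+\gamma_k\|\bar T\bar v_k-z\|^2-\gamma_k(1-\gamma_k)\|\Delta_k\|^2,$$
$$\|\bar T\bar v_k-z\|^2=\sum_j\alpha_j\|T_j\bar v_k-z\|^2-\sum_j\alpha_j\|T_j\bar v_k-\bar T\bar v_k\|^2.$$
Quasi-nonexpansiveness and Lemma 2.2 give (a). In particular, $z\in C_k$ for all $k$.

For $x\in C_j$, the projection inequality gives $\|x-p_j\|^2\le\|x-p_1\|^2-\|p_j-p_1\|^2$. Taking $x=z$ shows that $\|p_j-z\|\le1$ and $\|p_j-p_1\|\le1$. Taking $x=p_k$ with $k>j$ and telescoping gives (b).

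Finally, $\|e_k-p_k\|\le s_k\le1$, so $\|e_k-z\|\le2$. Since $p_{k+1}\in C_{k+1}$, we have $\|h_k\|\le2\|e_k-p_{k+1}\|\le2\tau_k$. The choice of $i_k$ gives $\|V_ie_k-e_k\|\le\|\bar v_k-p_k\|+s_k\le\|y_k\|+2s_k$. ∎

**Proof of Theorem 3.1.**

**Step 1.** *The bound $n^{-1/4}$.*

Let $\varepsilon=\min_{k\le n}R_k$. The right side of Lemma 3.2(a) is at most $2\|e_k-z\|\|h_k\|\le8\tau_k$. Hence $\|y_k\|$ and all $\|T_j\bar v_k-\bar T\bar v_k\|$ are at most $C\sqrt{\tau_k}$. Since $\tau_k\le2$, (3.2) and Lemma 3.2(c) give $R_k\le C\sqrt{\tau_k}$. Therefore
$$n\varepsilon^4\le\sum_kR_k^4\le C.\tag{3.3}$$
This proves (i) for $N\ge2$.

**Step 2.** *The variation bound for $N=1$.*

Colour $k$ by $\chi(k)=i_k$. By (3.2) and Lemma 3.2(c), we have $\varepsilon\le R_k\le\|\Delta_k\|+4\tau_k$.

If $j<k$ have the same colour, the same map $V_i$ is used at both indices. Consequently
$$\|y_k-y_j\|+\|\Delta_k-\Delta_j\|\le(1+L)^2\|e_k-e_j\|\le(1+L)^2\big(\|p_k-p_j\|+\tau_j+\tau_k\big).$$
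By (3.2),
$$(\gamma_k-\gamma_j)\Delta_k=(y_k-y_j)+(h_k-h_j)-\gamma_j(\Delta_k-\Delta_j).$$
It follows that $\varepsilon|\gamma_k-\gamma_j|\le C(\|p_k-p_j\|+\tau_j+\tau_k)$.

Square this and sum over a family attaining $Q_\chi(n)$. Each index occurs at most twice, so Lemma 3.2(b) gives $\varepsilon^2Q_M(n)\le C$. Together with (3.3), this proves (i).

**Step 3.** *Step lengths for the lower bound.*

If $N=1$, let $m=\min\{M,\lceil n^{1/4}\rceil\}$, choose a colouring $\chi$ attaining $Q_m(n)$, and put $q_k=Q_\chi(k)$. By (2.2), $q_n\le Q_M(n)+\sqrt n$. If $N\ge2$, put $m=0$ and $q_k=0$. In both cases let $q_{n+1}=q_n$ and
$$\delta=a(\sqrt n+q_n)^{-1/2}.$$
Then $\delta\ge a\rho_n/\sqrt2$ and $m\delta^2\le2$. Define
$$\hat r_1=1,\qquad\hat r_k=\max\Big\{n^{-1/2},\ \frac\delta a\sqrt{q_{k+1}-q_k}\Big\}\quad(2\le k\le n),\qquad r_k=\max_{1\le l\le n}2^{-|k-l|}\hat r_l.$$
We have $\hat r_k\le1$ and $\sum\hat r_k^2\le3$. Since $\sum_{j\in\mathbb Z}4^{-|j|}=5/3$,
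$$r_1=1,\qquad\delta^2\le r_k\le1,\qquad\tfrac12\le r_{k+1}/r_k\le2,\qquad\sum_{k\le n}r_k^2\le5.\tag{3.4}$$
For $N=1$, (2.1) also gives
$$\sum_{l=j}^{k-1}r_l^2\ge\frac{\delta^2}{a^2}(\gamma_k-\gamma_j)^2\qquad\text{if }j<k\text{ and }\chi(j)=\chi(k).\tag{3.5}$$

**Step 4.** *A trajectory unaffected by inertia.*

Let $K=\mathcal H$ have the orthonormal basis $f_1,\dots,f_n,b_0,\dots,b_m$. Put $\Lambda=13/a$ and
$$x_k=\sum_{1\le j<k}r_jf_j,\qquad p_k=x_k-\Lambda x_{n+1}+\frac{4\delta}3\sum_{i=1}^mb_i\qquad(0\le k\le n+1).$$
Then $p_0=p_1$ and $\|p_1\|\le32/a$. For $1\le k\le n$, define
$$\nu_k=f_k+\tfrac14x_{k-1},\qquad h_k=\frac{2r_k}{\|\nu_k\|^2}\,\nu_k,\qquad E_k=\{p_k+\xi(p_k-p_{k-1}):0\le\xi\le1\}.$$
Note that $1\le\|\nu_k\|^2\le2$, $\|h_k\|\le2r_k$ and $\nu_k\perp p_k-p_{k-1}$.

We claim that Algorithm 1 generates these points $p_k$, provided its Step 1 returns $w_k=e_k+h_k$ for every $e_k\in E_k$. By (3.1), the $k$th cut is then
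$$\{x:\langle\nu_k,x-p_{k+1}\rangle\ge0\},$$
whatever $\xi_k$ is. The point $p_{k+1}$ lies on the boundary of each of the first $k$ cuts. It is therefore the required projection if $p_{k+1}-p_1=x_{k+1}$ lies in the convex cone generated by $\nu_1,\dots,\nu_k$. The identity
$$x_{k+1}-\tfrac12x_k=\tfrac12\big(x_k-\tfrac12x_{k-1}\big)+\tfrac14(1-r_k)x_{k-1}+r_k\nu_k$$
shows by induction that both $x_{k+1}-\frac12x_k$ and $x_{k+1}$ lie in this cone. This proves the claim.

We record two estimates. For $e\in E_k$,
$$\langle e,\nu_k\rangle=-\Lambda r_k-\tfrac14(\Lambda-1)\|x_{k-1}\|^2.$$
Here $r_k\ge\frac12$ if $k\le2$, and $\|x_{k-1}\|\ge1$ if $k\ge3$. Hence
$$\langle e,h_k\rangle\le-\tfrac14(\Lambda-1)r_k.\tag{3.6}$$
For $j<k$, $e\in E_j$ and $e'\in E_k$, comparing coordinates and using $r_k\le2r_{k-1}$ gives
$$\|e'-e\|^2\ge\sum_{l=j}^{k-1}r_l^2,\qquad\|h_j\|+\|h_k\|\le6\|e'-e\|.\tag{3.7}$$

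**Step 5.** *The data for $N=1$.*

For $i\le m$, let
$$g_i(x,y)=\frac3{2\mu}\big(\langle b_i,y\rangle^2-\langle b_i,x\rangle^2\big),\qquad\text{so that}\qquad V_ix=x-\tfrac34\langle b_i,x\rangle b_i.$$
Let the remaining bifunctions be zero. For $e\in E_k$ and $i\le m$, we have $V_ie=e-\delta b_i$. These $m$ points tie for the farthest from $p_k$; the ties will be removed in Step 6.

On the segments $S_k=V_{\chi(k)}E_k$, define
$$T_0v=v+\frac{e+h_k-v}{\gamma_k},\qquad v=V_{\chi(k)}e,\quad e\in E_k.\tag{3.8}$$
Thus $T_0v=v+(\delta b_{\chi(k)}+h_k)/\gamma_k$, and selecting $\chi(k)$ gives $w_k=e_k+h_k$.

Since $\langle v,b_{\chi(k)}\rangle=\delta/3$, (3.4) and (3.6) imply
$$\gamma_k\big(\|T_0v\|^2-\|v\|^2\big)=\tfrac23\delta^2+2\langle e,h_k\rangle+\frac{\delta^2+\|h_k\|^2}{\gamma_k}\le r_k\Big(\frac23-\frac{\Lambda-1}2+\frac5a\Big)<0.\tag{3.9}$$

Let $v\in S_j$ and $v'\in S_k$ come from $e$ and $e'$, where $j<k$. Then $\|v'-v\|\ge\|e'-e\|>0$, so the segments are disjoint. Moreover,
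$$\delta\,\Big\|\frac{b_{\chi(k)}}{\gamma_k}-\frac{b_{\chi(j)}}{\gamma_j}\Big\|\le\frac1a\|v'-v\|.$$
For equal colours this follows from (3.5) and (3.7). For different colours it follows from $\|v'-v\|\ge\sqrt2\,\delta$. Together with (3.7), it shows that $T_0$ has Lipschitz constant at most $1+7/a\le8/a$ on $\bigcup_kS_k$.

**Step 6.** *Removing the ties.*

The vectors $x_k-\Lambda x_{n+1}$, $1\le k\le n$, are linearly independent. Hence there are $\psi_1,\dots,\psi_m\in\operatorname{span}\{f_1,\dots,f_n\}$ with $\langle\psi_i,p_k\rangle=\mathbf 1_{\chi(k)=i}$ for $1\le k\le n$. In the definition of $g_i$, replace $b_i$ by the unit vector along $b_i+\theta\psi_i$, where $\theta>0$. Keep the points $p_k$ unchanged.

Set $\chi(0)=\chi(1)$. For $e=p_k+\xi(p_k-p_{k-1})$ and $i\le m$, expansion in $\theta$ gives
$$\|V_ie-p_k\|^2=\|e-p_k\|^2+\delta^2+\frac{\delta\theta}2\Big((3-\xi)\mathbf 1_{\chi(k)=i}+\xi\,\mathbf 1_{\chi(k-1)=i}\Big)+O(\theta^2),$$
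uniformly in $\xi\in[0,1]$. The bracket is at least $2$ for $i=\chi(k)$ and at most $1$ otherwise. A zero bifunction gives only $\|e-p_k\|^2$. So for small $\theta$, the unique farthest index is $\chi(k)$.

Define $T_0$ by (3.8) with the new maps $V_i$. The finitely many disjoint segments, and the affine maps on them, depend continuously on $\theta$. For small $\theta$, therefore, $\|T_0v\|<\|v\|$ still holds, $T_0$ is $9/a$-Lipschitz, and $\|V_{\chi(k)}e-e\|\ge\delta/2$ on $E_k$. Lemma 2.3(ii) extends $T_0$ to a $10/a$-Lipschitz quasi-nonexpansive operator $T_1$, and $\Gamma=\{0\}$. Every run follows Step 4 and has $R_k\ge\delta/2$ for $k\le n$.

**Step 7.** *The data for $N\ge2$, and conclusion.*

Take all $g_i=0$, so that $\bar v_k=e_k$. Put $\beta_1=1-\alpha_1$ and $\beta_j=-\alpha_1$ for $j\ge2$, and define
$$T_je=e+h_k/\gamma_k+\beta_j\delta b_0\qquad(e\in E_k).$$
By (3.7), these maps are $7/a$-Lipschitz. By (3.6), the right side of (3.9) also bounds $\gamma_k(\|T_je\|^2-\|e\|^2)$. Extend them by Lemma 2.3(ii).

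Since $\sum_j\alpha_j\beta_j=0$, we have $w_k=e_k+h_k$. Since $\max_j|\beta_j|\ge\frac12$, again $R_k\ge\delta/2$ for $k\le n$.

In both cases, rescaling with $D=32/a$ gives an $L$-admissible instance with $R_k\ge a\delta/64\ge a^2\rho_n/100$ for $k\le n$. ∎

**Corollary 3.3.** *Let $N=1$ and $L\ge10/a$, and let $(\gamma_k)\subset[a,1]$ be periodic. The worst case of $\min_{k\le n}R_k$ over $L$-admissible instances has order $n^{-1/2}$ if $(\gamma_k)$ takes at least $M+1$ values. Otherwise it has order $n^{-1/4}$. The constants may depend on the sequence.*

*Proof.* With at most $M$ values, colouring by value gives $Q_M(n)=0$. Otherwise, let $P$ be the period and $\kappa$ the least gap between distinct values. Under any colouring, each block of $P$ consecutive indices contains two indices with the same colour and different values. Hence $\kappa^2\lfloor n/P\rfloor\le Q_M(n)\le n$. ∎

The operators constructed above need not be nonexpansive. The next theorem shows that the order $n^{-1/4}$ also occurs for classical data. Recall that $T$ is *firmly nonexpansive* if $2T-Id$ is nonexpansive.

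**Theorem 3.4.** *Let $M=N=1$, $\xi_k=0$ and $\gamma_k=\gamma\in(0,1]$. For every $n$, there is a $1$-admissible instance in dimension $\lceil\sqrt n\rceil+2$, with $g_1=0$, $K$ a hyperplane and $T_1$ firmly nonexpansive, such that*
$$\min_{k\le n}R_k\ge\frac{\gamma^{3/2}}{24}\,n^{-1/4}.$$

*Proof.* Put
$$m=\lceil\sqrt n\rceil,\quad\theta=\gamma/4,\quad t_0=\lceil m/\theta^2\rceil,\quad\ell=(1-\theta)(1+\theta^2)\le1,\quad\delta=\sqrt{\gamma t_0}.$$
Take an orthonormal basis $u,f_1,\dots,f_m,b$ and let $K=b^\perp$. Write $f_{m+1}=-f_m$, $\nu_j=u+\theta f_j$ and $F_j=f_1+\dots+f_j$, with $F_0=0$.

**Step 1.** *The trajectory.*

We list pairs $(x,h)$, each consisting of a point and a displacement. The list begins with the *initial pairs* $(tu,2u)$ for $t=0,\dots,t_0-1$. Then, for each $t=t_0,t_0+\ell,\dots,t_0+(m-1)\ell$, comes a *cycle*
$$\Big(tu+\frac\ell\theta F_{j-1},\ 2(1-\theta)\nu_j\Big)\quad(j=1,\dots,m),\qquad\Big(\big(t+\tfrac\ell2\big)u+\frac\ell{2\theta}F_m,\ 2(1-\theta)\nu_{m+1}\Big).$$
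In the first cycle only, $j$ runs up to $m+1$. There are at least $m^2\ge n$ pairs.

Associate with $(x,h)$ the cut $\langle h,\cdot-x\rangle\ge\frac12\|h\|^2$. We claim that each listed point has least norm in the intersection of the preceding cuts. This is clear for the initial pairs, whose cuts are $\langle u,\cdot\rangle\ge t+1$.

In the cycle with parameter $t$, pair $j\le m$ gives the cut $\langle\nu_j,\cdot\rangle\ge t+\ell$. The last pair gives $\langle\nu_{m+1},\cdot\rangle\ge t+\ell$. The extra pair of the first cycle gives $\langle\nu_{m+1},\cdot\rangle\ge t$. Every cycle point has the form
$$t'u+\frac\lambda\theta F_j=\frac\lambda{\theta^2}\sum_{i\le j}\nu_i+\Big(t'-\frac{j\lambda}{\theta^2}\Big)u,$$
with $j\le m$, $0\le\lambda\le1$ and $t'\ge t_0$. Thus all coefficients on the right are nonnegative.

Substitution shows that the point satisfies all preceding cuts, with equality in the latest ones having normals $\nu_1,\dots,\nu_j$. In the first cycle, before its last point, the cut $\langle u,\cdot\rangle\ge t_0$ is also active. At every other cycle point, the latest cuts with normals $\nu_m$ and $\nu_{m+1}$ are active, and $u=(\nu_m+\nu_{m+1})/2$. So the point lies in the cone of the active normals, which proves the claim.

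**Step 2.** *The operator.*

Any two listed pairs satisfy
$$\gamma\langle h-h',x'-x\rangle\ge\|h-h'\|^2.\tag{3.10}$$
This is trivial when $h=h'$. Two cases remain.

- For cycle pairs with normals $\nu_j$ and $\nu_l$, $j<l$, we have $\langle f_j-f_l,x'-x\rangle\ge\ell/\theta$. The left side of (3.10) is at least $8\theta(1-\theta)^2$, and the right side is at most $16\theta^2(1-\theta)^2$.
- For an initial pair and a cycle pair with normal $\nu_l$, we have $h-h'=2\theta u-2\theta(1-\theta)f_l$. Also $\langle u,x'-x\rangle\ge1$ and $\langle f_l,x'-x\rangle\le0$. The left side is at least $8\theta^2$, and the right side is at most $8\theta^2$.

Let $z=3t_0u$. Every listed pair satisfies $\langle u,x\rangle\le2t_0$ and $\|h\|\le2$, and a cycle pair with normal $\nu_l$ has $\langle f_l,x\rangle\le0$. Since $\gamma t_0\ge16$,
$$\gamma\langle h,z-x\rangle\ge\tfrac32\gamma t_0\ge\|h\|^2+\delta^2.\tag{3.11}$$
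Define $T_1z=z$, and $T_1x=x+(h+\delta b)/\gamma$ for the listed pairs. Inequalities (3.10) and (3.11) say exactly that $2T_1-Id$ is nonexpansive on these points. Extend it by Lemma 2.3(i).

**Step 3.** *The run.*

Start at $p_1=\delta b$. If $(x,h)$ is the $k$th pair and $p_k=x+\delta b$, then $\bar v_k=\Pi_Kp_k=x$ and $w_k=p_k+h$. All cut normals are orthogonal to $b$, so Step 1 shows by induction that the run follows the list. Hence $R_k\ge\delta$ for $k\le n$.

Finally, $z\in\Gamma$, $\|p_1-z\|\le4t_0$ and $t_0\le34\sqrt n/\gamma^2$. Rescaling with $D=4t_0$ gives the result. ∎

For variable relaxation, the hypothesis $L\ge10/a$ of Theorem 3.1(ii) has the right order in $a$, as the next result shows.

**Proposition 3.5.** *Let $N=1$, and suppose that $|1/\gamma_{k+1}-1/\gamma_k|\ge2L+1$ for all $k$. Every run on an $L$-admissible instance satisfies $\sum_kR_k^2\le C$, where $C$ depends only on $a$ and $L$.*

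*Proof.* The function $x\mapsto\max_i\|x-V_ix\|$ is $(1+L)$-Lipschitz, and $\|e_{k+1}-e_k\|\le2\tau_k$. By Lemma 3.2(c), it follows that $\|y_{k+1}\|=\|y_k\|+O(\tau_k)$. By (3.2),
$$T_1\bar v_k=e_k+(1/\gamma_k-1)y_k+h_k/\gamma_k.$$
The triangle inequality and the Lipschitz continuity of $T_1$ now give
$$(2L+1)\|y_k\|-C(\tau_k+\tau_{k+1})\le\|T_1\bar v_{k+1}-T_1\bar v_k\|\le2L\|y_k\|+C\tau_k.$$
Thus $\|y_k\|$, and hence $R_k$, is at most $C(\tau_k+\tau_{k+1})$. Apply Lemma 3.2(b). ∎

Alternating the values $a$ and $1$ gives $Q_2(n)=0$. So the lower bound of Theorem 3.1(ii) fails for this sequence, with $M=2$, $N=1$ and $n$ large, whenever $1\le L\le\frac1{2a}-1$.

**Remark 3.6.** The loss comes from making one cut out of the combined displacement.

Without the hybrid step, that is, with $p_{k+1}=w_k$, $\xi_k=0$ and constant $\gamma<1$, Lemma 3.2(a) telescopes to $\sum_kR_k^2\le C$. On the class in Theorem 3.4, the hybrid step therefore raises the worst-case iteration count from $O(\varepsilon^{-2})$ to order $\varepsilon^{-4}$.

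An adaptive choice of the cut removes the loss, in the spirit of the deep cuts of [7]. Let $w_k$ be the point farthest from $e_k$ among $\bar v_k,T_1\bar v_k,\dots,T_N\bar v_k$. The cut still contains $\Gamma$, so Lemma 3.2(b) and (c) remain valid. Now $R_k\le\max\{\|h_k\|+2s_k,\,2\|h_k\|\}\le4\tau_k$, and hence $\sum_kR_k^2\le64$. This holds for all $M$ and $N$, without Lipschitz continuity of the $V_i$ or $T_j$.

## 4. Examples and results

In this section $N=1$, $a=\frac12$ and $L\ge20$. All rates are worst-case orders given by Theorem 3.1.

**Example 4.1.** If $(\gamma_k)$ is monotone, then $Q_M(n)\le\sum_k|\gamma_{k+1}-\gamma_k|\le1$. The rate is $n^{-1/4}$ for every $M$.

**Example 4.2.** Let $\gamma_k=\frac34+\frac14(-1)^kk^{-s}$, where $0\le s\le\frac14$. A pair starting at $j$ contributes at most $j^{-2s}/4$ in Definition 2.4, and the pair $(j,j+1)$ contributes at least $j^{-2s}/16$. Thus $Q_1(n)$ has order $n^{1-2s}$. For $M=1$ the rate is $n^{-(1/2-s)}$, so every exponent between $\frac14$ and $\frac12$ occurs.

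For $M\ge2$, colour the indices by parity. Both subsequences are monotone, so $Q_M(n)$ is bounded. A second bifunction removes the whole gain.

**Example 4.3.** By (2.2), $Q_M(n)\le\sqrt n$ whenever $n\le M^4$. During the first $M^4$ iterations, no prescribed sequence improves the worst case by more than a constant factor.

**Table 1.** Worst-case order of $\min_{k\le n}R_k$, for any inertial parameters in $[0,1]$.

| Relaxation sequence | $M=1$ | $M=2$ | $M=3$ |
|---|---|---|---|
| constant or monotone | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Example 4.2 | $n^{-(1/2-s)}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| periodic, two values | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| periodic, three values | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ |

## 5. Conclusions

For $L$-admissible instances with $L\ge10/a$, we have determined the worst-case residual of Algorithm 1, up to constants, for every prescribed relaxation sequence in $[a,1]$. With one demimetric operator it is governed by the coloured quadratic variation $Q_M(n)$. With two or more it has order $n^{-1/4}$. Inertia changes neither order, although it may help on particular instances such as those tested in [2].

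The extremal instances depend on $n$, and their dimension grows with $n$. We have not determined the sharp rate in a fixed dimension, or for nonexpansive operators with an arbitrary relaxation sequence.
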